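\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{How Much Can Advance Sales Reduce Profits?\\ Any Number of Units under Poisson or Log-Concave Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}

(1) Problem definition: A firm sells a fixed stock at a constant price. Identical consumers pay a cost to visit the store. They would rather buy late, but may come early to avoid a stockout. For one unit, two periods and Poisson demand, Glazer, Hassin and Nowik proved that the best price brings all arriving consumers in the same period, and that advance sales never raise profit. Does this hold for every stock? How large can the loss be?

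(2) Academic/Practical relevance: Most advance sales involve many units. For that case the evidence has been numerical.

(3) Methodology: We study the expected number of arrivals needed to reach a given level of expected sales. Its derivative is convex whenever demand is \emph{regular}. This class includes unbounded Poisson demand and every log-concave or negative binomial number of consumers.

(4) Results: With regular demand, two periods and any number of units, each optimal price induces a unique symmetric equilibrium, with all arrivals in one period. We determine the optimal price. A firm forced to sell early keeps at least $16/25$ of the profit from selling only late. With any number of periods it keeps at least $1/2$. Both constants are best possible. The one-period conclusion can fail without regularity, and it can fail for every number $T\ge3$ of periods: the best price may draw arrivals in at least $T-1$ of them.

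(5) Managerial implications: Under regular demand, one compulsory advance period costs at most 36\% of profit. It costs nothing if the penalty for buying early is at least half of the good's value net of the arrival cost.
\end{abstract}

\section{Introduction}

Suppose that a store holds fewer units than consumers may want. A consumer who visits before the day she needs the good improves her chance of getting it, but must store it or use it too soon. Her gain in priority is another consumer's loss, whereas the cost of buying early is real. That cost lowers what consumers will pay, and so it falls on the seller.

Glazer, Hassin and Nowik (2023), henceforth GHN, formalized this argument. Their central theorem concerns a firm that must open in both an early and a late period. At its best price, either all arrivals are early or all are late. They prove the theorem for a single unit and Poisson demand, using explicit formulas in the Lambert function. For larger stocks they report that computations show the same pattern.

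This paper proves the theorem for every number of units (Theorems~\ref{main} and~\ref{price}). The market need be neither large nor Poisson. It suffices that demand is regular, which for a random number $M$ of consumers means that $m\Pr(M=m)$ is log-concave in $m$. A small market may have several equilibria at one price, but at an optimal price it has only one.

We then measure the damage. Under regular demand, the obligation to open in one advance period leaves the firm at least $16/25$ of its profit, and we find the exact worst case for each ratio of the penalty to the net value of the good (Theorem~\ref{loss}). With any number of advance periods the firm keeps at least half (Theorem~\ref{many}). Neither fraction can be raised.

We also show how far the one-period conclusion extends. It fails in an irregular market with one or three consumers. It also fails with three or more periods, even for one unit and Poisson demand. Behind the second failure is a parity rule. When demand is regular and some consumers stay home, a higher price attracts more consumers if arrivals are spread over an even number of periods, and fewer if the number is odd (Theorem~\ref{parity}).

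Lastly, for two periods and unbounded Poisson demand, we prove the effects of supply that GHN observed numerically. In particular, adding a unit never lowers the optimal price (Theorem~\ref{supply}).

\section{Literature}

The closest work is GHN, whose model we use; theorem numbers refer to their April 2023 version. For one unit, two periods and unbounded Poisson demand, they show that total arrivals rise with the price when both periods are used (their Theorem~1). They deduce that the best price uses one period (Theorem~3), compute that price (Theorem~4), and show that selling only late is optimal (Theorem~6). They give a brief argument for the one-period conclusion under finite Poisson demand, without solving the pricing problem there. For several units they derive the payoff formulas and a large-stock limit, and check the other conclusions numerically. We know of no earlier proof for several units, and of no earlier worst-case bound on the loss.

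Other work explains why a seller may welcome early purchases. Buyers may not yet know their valuations (DeGraba 1995, Xie and Shugan 2001), or rationing may deter them from waiting for a markdown (Liu and van Ryzin 2008). Here valuations are known and the price is constant. Dana and Petruzzi (2001) and Su and Zhang (2009) let the risk of a stockout discourage store visits, but their consumers have no advance period to choose. Haviv and Ravner (2021) survey the related choice of when to arrive at a queue.

Several of our tools are borrowed. A consumer's belief about the number of her rivals is the size-biased one of McAfee and McMillan (1987). Proposition~\ref{upper} adapts the observation of Edelson and Hildebrand (1975) that a monopolist facing identical, uninformed customers collects the whole surplus. That thinning preserves log-concavity goes back to Keilson (1972) and Hoggar (1974). The comparison of gamma distributions used for Theorem~\ref{supply} follows from van Zwet (1964). We include proofs of these last two facts. The lower bound in Theorem~\ref{many} ends with the familiar fact that one price captures half the area under a concave demand curve (see Anderson and Renault 2003).

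\section{Assumptions}

\begin{enumerate}
\item A monopolist has $N\ge1$ units and sells in periods $1,\dots,T$ at one price $p\ge0$. Unsold units carry over. The firm has no costs.

\item A consumer wants one unit. She either stays home, with utility zero, or arrives in one period of her choice. She decides without observing the remaining stock.

\item Arriving costs $1$ whether or not she gets the good. Thus money is measured in units of the arrival cost.

\item A unit bought in period $t$ is worth $v-k_t$, where $v>1$ and $k_1>\dots>k_T=0$. When $T=2$ we write $k=k_1$.

\item If the arrivals in a period exceed the remaining stock, the stock is allocated among them uniformly at random.

\item Demand takes one of two forms. Under \emph{high demand}, the unbounded case of GHN, the numbers of arrivals in the periods are independent Poisson variables, and some potential consumers always stay home. Under \emph{finite demand}, the number $M$ of potential consumers has mean $\lambda<\infty$, and $\Pr(M>N)>0$. A consumer then assigns probability
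\[
b_m=(m+1)\Pr(M=m+1)/\lambda
\]
to having $m$ rivals.

\item Consumers randomize independently. Equilibrium means symmetric Nash equilibrium.
\end{enumerate}

A nonnegative sequence $(b_m)$ is \emph{log-concave} if its support is an interval and $b_m^2\ge b_{m-1}b_{m+1}$ for all $m\ge1$.

\begin{definition}
Demand is \emph{regular} if it is high, or if it is finite and $(b_m)$ is log-concave.
\end{definition}

Every log-concave distribution of $M$ gives regular demand. Examples are a fixed number of consumers, and the Poisson, binomial and uniform distributions. A negative binomial distribution of any shape $\alpha>0$ is also regular, because $(b_m)$ is then negative binomial of shape $\alpha+1$.

\section{Multiple units for sale}

\subsection{Equilibrium behavior}

Let $\lambda_t$ be the expected number of arrivals in period $t$, and let $x_t=\lambda_1+\dots+\lambda_t$, with $x_0=0$. Period $t$ is \emph{active} if $\lambda_t>0$.

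Give each consumer an independent label, uniform on $[0,\lambda]$. Under high demand put $\lambda=\infty$ and let the labels form a Poisson process of rate one. Send the consumers with labels in $(x_{t-1},x_t]$ to period $t$, and serve them in the order of their labels. This reproduces both the mixed strategy and the random rationing.

Let $Y_x$ be the number of a consumer's rivals with labels below $x$. A consumer who arrives with label $x$ is served with probability
\[
H(x)=\Pr(Y_x\le N-1).
\]
The function $H$ is continuous, strictly decreasing, and positive on $[0,\lambda)$, with $H(0)=1$. Expected sales up to period $t$ are therefore
\[
s_t=S(x_t),\qquad\text{where } S(x)=\int_0^xH(z)\,dz,
\]
and expected profit is $\pi=ps_T$. An arrival in period $t$ is served with probability equal to the average of $H$ over $[x_{t-1},x_t]$. For an inactive period this means $H(x_{t-1})$.

We work with the inverse function $g=S^{-1}$, so that $g(s)$ is the expected number of arrivals needed to sell $s$ units on average. Put $\bar s=S(\lambda)$. The domain of $g$ is $I=[0,\bar s]$ under finite demand. Under high demand $\bar s=N$, the domain is $I=[0,N)$, and $g(s)\to\infty$ as $s\to N$. The derivative $g'(s)=1/H(g(s))$ increases strictly from $g'(0)=1$, and may be infinite at $\bar s$. Define
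\begin{equation}\label{chord}
g[a,b]=\int_0^1g'\big((1-\theta)a+\theta b\big)\,d\theta,\qquad \phi(s)=g[0,s].
\end{equation}
Thus $g[a,b]=(g(b)-g(a))/(b-a)$ for $a\ne b$, and $\phi(s)=g(s)/s$, with $\phi(0)=1$. The slope $g[a,b]$ increases strictly in each argument.

Write $w=v-p$. The expected utility of arriving in period $t$ is
\begin{equation}\label{util}
u_t=-1+\frac{w-k_t}{g[s_{t-1},s_t]} .
\end{equation}
The equilibrium conditions are:
\begin{itemize}
\item[(E1)] If period $t$ is active, then $u_t=\max\{0,u_1,\dots,u_T\}$.
\item[(E2)] If $s_T<\bar s$, so that some consumers stay home, then $u_t\le0$ for all $t$.
\end{itemize}
Under finite demand the utilities are continuous in $(\lambda_1,\dots,\lambda_T)$, so an equilibrium exists by Kakutani's theorem. An equilibrium with $s_T<\bar s$ must satisfy $s_0=0$ and
\begin{equation}\label{rec}
s_t=s_{t-1}\ \text{ if } w-k_t\le g'(s_{t-1}),\qquad g[s_{t-1},s_t]=w-k_t\ \text{ otherwise.}
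\end{equation}
Hence each price has at most one such equilibrium. Under high demand the recursion always has a solution. It is the unique equilibrium, and it is continuous in $p$.

Regularity enters the analysis only through the next lemma, which is proved in Section~\ref{Akey}.

\begin{lemma}\label{key}
If demand is regular, then for every $N$ we have $g''>0$ and $g'''>0$ on $(0,\bar s)$. Consequently $g'$ and $\phi$ are strictly convex.
\end{lemma}

\subsection{Equilibrium arrival rates}

For $N=1$, $T=n=2$ and high demand, the following is Theorem~1 of GHN.

\begin{theorem}\label{parity}
Let demand be regular, with $N$ and $T$ arbitrary. Suppose that throughout an open interval of prices there is an equilibrium with $s_T<\bar s$ and with the same $n\ge1$ active periods. On this interval its total arrival rate $\lambda_1+\dots+\lambda_T$ strictly increases with the price if $n$ is even, and strictly decreases if $n$ is odd.
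\end{theorem}

\begin{proof}
Let $t_1<\dots<t_n$ be the active periods. Put $z_j=s_{t_j}$ and $z_0=0$. By \eqref{rec}, $g[z_{j-1},z_j]=w-k_{t_j}$. By the implicit function theorem the $z_j$ are differentiable in $w$, and
\[
A_jz_{j-1}'+B_jz_j'=1,
\]
where
\[
A_j=\int_0^1(1-\theta)\,g''\big((1-\theta)z_{j-1}+\theta z_j\big)\,d\theta,\qquad
B_j=\int_0^1\theta\, g''\big((1-\theta)z_{j-1}+\theta z_j\big)\,d\theta .
\]
These numbers are positive. Since $g''$ strictly increases, $B_j<g''(z_j)/2<A_{j+1}$ for $j<n$.

If $z_{j-1}'\le0$, then $z_j'\ge1/B_j>0$. If also $j<n$, then $A_{j+1}z_j'>1$, and so $z_{j+1}'<0$. Starting from $z_0'=0$, we get $z_j'>0$ for odd $j$ and $z_j'<0$ for even $j\ge2$. The total arrival rate is $g(z_n)$, and $w$ falls as $p$ rises.
\end{proof}

\subsection{Profit maximization}

Consider first a firm that opens in a single period, in which the good is worth $y$. At the price $y-\phi(s)$, arriving gives positive utility when expected sales are below $s$, and negative utility when they are above $s$. So the unique equilibrium has sales $s$ and profit $ys-g(s)$. Let $\hat s(y)$ be the maximizer on $I$ of this strictly concave function, and put
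\[
\hat p(y)=y-\phi(\hat s(y)),\qquad \hat\pi(y)=\max_{s\in I}\{ys-g(s)\}=\hat p(y)\hat s(y).
\]
For $y\le1$ we have $\hat s(y)=0$. For $y>1$, $\hat s(y)$ solves $g'(s)=y$, or equals $\bar s$ if there is no solution. The function $\hat s$ is continuous and nondecreasing, and $\hat\pi'=\hat s$.

Now suppose that the firm must open in every period. Let $\pi^*$ be the supremum of profit over all prices and all their equilibria. A price is \emph{optimal} if one of its equilibria earns $\pi^*$. For $T=2$ define
\[
r=\max\{s\in I:\phi(s)\le1+k\},\qquad s_L=\min\{\hat s(v),r\},
\]
and a late and an early candidate:
\[
p_L=v-\phi(s_L),\quad \pi_L=p_Ls_L;\qquad\quad p_E=\hat p(v-k),\quad \pi_E=\hat\pi(v-k).
\]
Note that $s_L$ is the unique maximizer of $vs-g(s)$ on $[0,r]$, and that the maximum is $\pi_L>0$.

\begin{theorem}\label{main}
Let demand be regular, $T=2$, and $N$ arbitrary. Then $\pi^*=\max\{\pi_L,\pi_E\}$. The price $p_L$ is optimal if $\pi_L\ge\pi_E$, the price $p_E$ is optimal if $\pi_E\ge\pi_L$, and these are all the optimal prices. At an optimal price the equilibrium is unique and all arrivals occur in one period: the late one at $p_L$, and the early one at $p_E$.
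\end{theorem}

\begin{proof}
An equilibrium without arrivals earns nothing. We bound the profit in each of the other three types, and then show that the larger bound is attained.

\emph{Step 1: all arrivals are late.} Here $0=s_1<s_2$. Put $\mu=w/\phi(s_2)$. By (E1), $\mu\ge1$ and $\mu\ge w-k$. Hence
\[
k\ge\mu\,(\phi(s_2)-1)\ge\phi(s_2)-1,
\]
that is, $s_2\le r$. Also $p\le v-\phi(s_2)$, so $\pi\le vs_2-g(s_2)\le\pi_L$. Equality requires $s_2=s_L$ and $p=p_L$.

\emph{Step 2: arrivals are mixed.} Here $0<s_1<s_2$. By (E1) there is $\mu\ge1$ with $w-k=\mu\phi(s_1)$ and $w=\mu\, g[s_1,s_2]$. Therefore
\[
k\ \ge\ g[s_1,s_2]-\phi(s_1)\ =\ s_2\,\frac{\phi(s_2)-\phi(s_1)}{s_2-s_1}\ \ge\ \phi(s_2)-\phi(0).
\]
The last inequality is the convexity of $\phi$. So again $s_2\le r$. But now $w\ge g[s_1,s_2]>\phi(s_2)$, and hence $\pi<vs_2-g(s_2)\le\pi_L$.

\emph{Step 3: all arrivals are early.} Here $0<s_1=s_2$, and (E1) gives $p\le v-k-\phi(s_1)$. So $\pi\le(v-k)s_1-g(s_1)\le\pi_E$. Equality requires $s_1=\hat s(v-k)$ and $p=p_E$.

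\emph{Step 4: attainment.} At the price $p_L$ we have $w=\phi(s_L)\le1+k$. If $s_1>0$ then $u_1<0$, so period 1 is inactive. The single-period argument now shows that the only equilibrium has $s_2=s_L$. It earns $\pi_L$.

Suppose that $\pi_E\ge\pi_L$. Then $\hat s(v-k)>0$ and $0<p_E<v-k-1\le p_L$. Take any equilibrium at the price $p_E$. If $s_2<\hat s(v-k)$, then some consumers stay home although $u_1=-1+\phi(\hat s(v-k))/\phi(s_1)>0$, contradicting (E2). So the equilibrium earns at least $\pi_E$. Steps 1 and 2 then exclude late and mixed arrivals, and Step 3 gives $s_1=s_2=\hat s(v-k)$.
\end{proof}

Step 2 contains the economic reason for the result. Whatever quantity the firm sells in a mixed equilibrium, it can sell the same quantity at a higher price to consumers who all come late. Since the equilibrium at an optimal price is unique, the firm's choice does not depend on which equilibria it expects at other prices.

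We next identify the better candidate. If $r=\bar s$, put $v_a=v_b=\infty$. Otherwise let $v_a=g'(r)$, and let $v_b$ be the root greater than $k+1$ of
\[
f(v)=\hat\pi(v-k)-(v-k-1)r .
\]
Section~\ref{Aprice} shows that this root exists, is unique, and exceeds $v_a+k$. It also proves the next theorem.

\begin{theorem}\label{price}
Let demand be regular, $T=2$, and $N$ arbitrary. The optimal price $p^*$, the profit and the arrival rates are as follows.
\begin{enumerate}
\item If $v\le v_a$, then $p^*=\hat p(v)$, $\pi^*=\hat\pi(v)$, $\lambda_1=0$ and $\lambda_2=g(\hat s(v))$.
\item If $v_a<v<v_b$, then $p^*=v-k-1$, $\pi^*=(v-k-1)r$, $\lambda_1=0$ and $\lambda_2=(1+k)r$.
\item If $v>v_b$, then $p^*=\hat p(v-k)$, $\pi^*=\hat\pi(v-k)$, $\lambda_1=g(\hat s(v-k))$ and $\lambda_2=0$.
\end{enumerate}
At $v=v_b$ the solutions in cases 2 and 3 are both optimal.
\end{theorem}

For one unit and high demand, $g(s)=-\ln(1-s)$. Then $\hat s(y)=1-1/y$ and $\hat\pi(y)=y-1-\ln y$ for $y\ge1$, and we recover Theorem~4 of GHN.

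Regularity cannot be dropped from Theorem~\ref{main}.

\medskip
\noindent{\bf Example.} Let $N=1$, $T=2$, $v=5$ and $k=1/4$. Let $M=1$ with probability $6/7$, and $M=3$ otherwise. Then $\lambda=9/7$, $b_0=2/3$ and $b_2=1/3$, so
\[
H(\lambda q)=\frac{2+(1-q)^2}{3},\qquad 0\le q\le1 .
\]
At the price $7/2$, if some consumers stayed home then $u_2>-1+\frac32\cdot\frac23=0$. So everyone arrives, and the profit is $7/2$.

Now take an equilibrium, at any price, in which only one period is used, with probability $q>0$. An arrival is served with probability $\alpha(q)=1-q/3+q^2/9$, and expected sales are $\frac97q\alpha(q)$.

If arrivals are late, Step 1 above, which does not use regularity, gives $1/\alpha(q)\le5/4$. If arrivals are early and $q<1$, then $w=\frac14+1/\alpha(q)$, while $u_2\le0$ gives $w\le\frac32$. So again $1/\alpha(q)\le5/4$. Since $\alpha(5/6)=259/324<4/5$, in both cases $q<5/6$ and sales are below $6/7$. The price is at most $4$, so profit is below $24/7<7/2$. Lastly, if arrivals are early and $q=1$, then $w\ge\frac14+\frac97>\frac32$, and profit is again below $7/2$. Thus profit maximization requires mixed arrivals.

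\subsection{How much a firm loses by offering the good early}

Let $\pi^0=\hat\pi(v)$ be the profit of a firm that may open in the last period only. No selling schedule does better.

\begin{proposition}\label{upper}
For all $N$ and $T$, with or without regularity, profit in every equilibrium is at most
$\pi^0-\sum_tk_t(s_t-s_{t-1})$.
This remains true if the firm announces a different price $p_t$ for each period.
\end{proposition}

\begin{proof}
Utility is nonnegative in each active period. By \eqref{util}, for every $t$,
\[
p_t(s_t-s_{t-1})\le(v-k_t)(s_t-s_{t-1})-g(s_t)+g(s_{t-1}).
\]
Sum over $t$ and use $vs_T-g(s_T)\le\pi^0$.
\end{proof}

The next theorem bounds the loss from being unable to close early.

\begin{theorem}\label{loss}
Let demand be regular, $T=2$, and $N$ arbitrary. Put $\kappa=k/(v-1)$. Then
\[
\frac{\pi^*}{\pi^0}\ \ge\ R(\kappa):=
\begin{cases}
(1-\kappa)^2, & \kappa\le1/5,\\
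4\kappa(1-\kappa), & 1/5\le\kappa\le1/2,\\
1, & \kappa\ge1/2 .
\end{cases}
\]
In particular $\pi^*\ge\frac{16}{25}\pi^0$. The bound is best possible for every $\kappa>0$: with one unit, high demand and $\kappa$ fixed, $\pi^*/\pi^0\to R(\kappa)$ as $v\downarrow1$.
\end{theorem}

\begin{proof}
Let $s^0=\hat s(v)$, and define $\kappa_0>0$ by $\phi(s^0)=1+\kappa_0(v-1)$. Then
\[
\pi^0=(1-\kappa_0)(v-1)s^0 .
\]
Since $g'$ is convex and $g'(s^0)\le v$, \eqref{chord} gives $\phi(s^0)\le(1+v)/2$. So $\kappa_0\le1/2$. If $\kappa\ge\kappa_0$, then $s^0\le r$ and $\pi^*=\pi^0$.

Suppose that $\kappa<\kappa_0$. By the convexity of $\phi$,
\[
\phi(\theta s^0)\le1+\theta\kappa_0(v-1),\qquad 0\le\theta\le1 .
\]
Taking $\theta=1-\kappa$ gives
\[
\pi_E\ge\theta s^0\big(v-k-\phi(\theta s^0)\big)\ge\theta^2(1-\kappa_0)(v-1)s^0=(1-\kappa)^2\pi^0 .
\]
Taking $\theta=\kappa/\kappa_0$ gives $\phi(\theta s^0)\le1+k$. Thus $\theta s^0\le r$, and
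\[
\pi_L\ge(v-1-k)\,\theta s^0=\frac{\kappa(1-\kappa)}{\kappa_0(1-\kappa_0)}\,\pi^0\ge4\kappa(1-\kappa)\,\pi^0 .
\]
Theorem~\ref{main} now gives the bound. The minimum of $R$ is $R(1/5)=16/25$.

For sharpness we may assume $\kappa<1/2$. Take $g(s)=-\ln(1-s)$, $v=1+\varepsilon$ and $k=\kappa\varepsilon$, and let $\varepsilon\downarrow0$. Then $\pi^0\sim\varepsilon^2/2$ and $\pi_E\sim(1-\kappa)^2\varepsilon^2/2$. Since $\phi(s)=1+s/2+O(s^2)$, we have $r\sim2\kappa\varepsilon$, whereas $s^0\sim\varepsilon$. So eventually $s_L=r$, and $\pi_L\sim2\kappa(1-\kappa)\varepsilon^2$. Hence $\pi^*/\pi^0\to R(\kappa)$.
\end{proof}

A small penalty wastes little, and a large one keeps consumers from coming early. The worst case lies between, at a penalty of one fifth of the net value $v-1$.

\subsection{The effect of supply}

\begin{theorem}\label{supply}
Let demand be high and $T=2$. Fix $v$ and $k$, and raise the stock from $N$ to $N+1$.
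\begin{enumerate}
\item The profit $\pi^*$ and the threshold $v_b$ strictly increase.
\item Each optimal price for $N+1$ units is at least as high as each optimal price for $N$ units. They are equal only if both are $v-k-1$.
\item At a fixed price $p<v-k-1$, the early arrival rate strictly increases. If all arrivals were early, they remain so.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{Asupply}. By part 3, at a fixed price a larger stock encourages early buying. By part 1, once the firm adjusts its price, a larger stock makes early buying optimal for fewer values of $v$.

\section{Multiple advance periods}

With more periods the loss can be larger, and the firm may no longer want all consumers to arrive together.

\begin{theorem}\label{many}
\
\begin{enumerate}
\item Let demand be regular, with $N$, $T$ and the penalties arbitrary. At the price $v-g'(\hat s(v)/2)$, every equilibrium earns at least $\pi^0/2$.
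\item Let demand be high and $N=1$. For every $T\ge3$ there are a value $v$ and penalties for which
\[
\pi^*<\frac{\pi^0}{2\,(1-2^{-T})^2}
\]
and every optimal price makes at least $T-1$ periods active.
\item Let demand be high and $N$ arbitrary. If $T$ is even, no optimal price makes all $T$ periods active.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is proved in Section~\ref{Amany}.

For part 1, let $s^0=\hat s(v)$, so that $w=g'(s^0/2)<v$. If $s_T<s^0/2$, then some consumers stay home, and $g[s_{T-1},s_T]\le g'(s_T)<w$. This gives $u_T>0$, contradicting (E2). So $s_T\ge s^0/2$, and by the concavity of $v-g'$,
\[
\pi\ \ge\ \frac{s^0}{2}\big(v-g'(s^0/2)\big)\ \ge\ \frac12\int_0^{s^0}\big(v-g'(s)\big)\,ds\ =\ \frac{\pi^0}{2}.
\]

For part 3, suppose that all periods are active at some price. By continuity they are active at nearby prices. By Theorem~\ref{parity}, a slightly higher price then raises sales, and so raises profit.
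\end{proof}

The price in part 1 requires no knowledge of the penalties or of the number of periods. Part 2 shows that the constant $1/2$ cannot be improved, and that the worst case approaches it exponentially fast in $T$. Under high demand and for even $T$, parts 2 and 3 together with Theorem~\ref{main} show that the largest possible number of active periods at an optimal price is exactly $T-1$.

\section{Conclusion}

The theorem of Glazer, Hassin and Nowik depends neither on a single unit nor on Poisson demand. With two periods and regular demand, the number of visits needed per sale is a convex function of sales. This makes every mixed equilibrium less profitable than some equilibrium in which all consumers come late. The theorem does depend on there being only two periods, and on some restriction on the distribution of the number of consumers.

Under regular demand, compulsory advance sales cost at most 36\% of profit with two periods, and at most 50\% with any number. We have not determined the exact worst case for a fixed $T\ge3$, nor, for odd $T$, whether the largest number of active periods at an optimal price is $T-1$ or $T$.

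\section{Appendix}

\subsection{Proof of Lemma~\ref{key}}\label{Akey}

Fix $0<x<\lambda$ and put $a_i=\Pr(Y_x=i)$. Under high demand $a_i=e^{-x}x^i/i!$. Under finite demand, with $q=x/\lambda$,
\begin{equation}\label{thin}
a_i=\sum_{m\ge i}b_m\binom mi q^i(1-q)^{m-i}.
\end{equation}
In both cases $a_0,\dots,a_N$ are positive; in the second this is because $\Pr(M>N)>0$.

\begin{lemma}\label{lc}
If demand is regular, then $(a_i)$ is log-concave.
\end{lemma}

\begin{proof}
The Poisson case is immediate. Let $(\beta_m)$ be summable and log-concave. Its tail sums $C_n=\sum_{m\ge n}\beta_m$ are log-concave, because
\[
C_n^2-C_{n-1}C_{n+1}=\sum_{m\ge n}(\beta_n\beta_m-\beta_{n-1}\beta_{m+1})\ge0 .
\]
Apply this repeatedly, starting from $\beta_m=b_m(1-q)^m$, which decays geometrically. It follows that for each $i\ge0$ the sequence
\[
C^{(i)}_n=\sum_{m\ge n}\binom{m-n+i}{i}\beta_m
\]
is log-concave in $n$. Put $c_i=C^{(i)}_i=\sum_m\binom mi\beta_m$. Fix $i\ge1$ and write $C=C^{(i+1)}$. Since $C^{(j)}_n-C^{(j)}_{n+1}=C^{(j-1)}_n$,
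\[
c_{i+1}=C_{i+1},\qquad c_i=C_i-C_{i+1},\qquad c_{i-1}=C_{i-1}-2C_i+C_{i+1}.
\]
Hence $c_i^2-c_{i-1}c_{i+1}=C_i^2-C_{i-1}C_{i+1}\ge0$. Finally, $a_i=(q/(1-q))^ic_i$, and the support of $(a_i)$ is an interval by \eqref{thin}.
\end{proof}

Differentiating in $x$ gives
\[
xa_i'=ia_i-(i+1)a_{i+1}.
\]
This identity holds for the Poisson probabilities and for each term of \eqref{thin}. Termwise differentiation is valid because \eqref{thin} is $q^i$ times a power series in $1-q$ of radius at least one. Since $H=\sum_{i<N}a_i$, we obtain
\begin{equation}\label{Hder}
xH'=-Na_N<0,\qquad x^2H''=N\big[(N+1)a_{N+1}-(N-1)a_N\big].
\end{equation}

We claim that
\begin{equation}\label{claim}
HH''\le2(H')^2 .
\end{equation}
This is clear if $H''\le0$. Otherwise $a_{N+1}>0$. Put $\tau=a_N/a_{N+1}$. By Lemma~\ref{lc}, $a_{N-j}\le a_N\tau^j$ for $1\le j\le N$. So by \eqref{Hder},
\[
x^2HH''\le Na_N^2\Big(\sum_{j=1}^N\tau^j\Big)\Big(\frac{N+1}{\tau}-(N-1)\Big)=Na_N^2\,\psi(\tau),
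\]
where
\[
\psi(\tau)=N+1+2\sum_{j=1}^{N-1}\tau^j-(N-1)\tau^N .
\]
The derivative $\psi'(\tau)=2\sum_{j=1}^{N-1}j(\tau^{j-1}-\tau^{N-1})$ is nonnegative for $\tau\le1$ and nonpositive for $\tau\ge1$. Therefore $\psi(\tau)\le\psi(1)=2N$, and $x^2HH''\le2N^2a_N^2=2(xH')^2$. This proves \eqref{claim}.

Now differentiate $g'(s)=1/H(g(s))$ twice. With $H$ and its derivatives evaluated at $g(s)$,
\[
g''=-\frac{H'}{H^3}>0,\qquad g'''=\frac{3(H')^2-HH''}{H^5}\ge\frac{(H')^2}{H^5}>0 .
\]
So $g'$ is strictly convex. By \eqref{chord}, $\phi$ is strictly convex on $[0,\bar s)$, and by continuity on $I$. \qed

\subsection{Proof of Theorem~\ref{price}}\label{Aprice}

If $r=\bar s$ or $v\le g'(r)$, then $s_L=\hat s(v)$. Hence $\pi_L=\hat\pi(v)>\hat\pi(v-k)$, and Theorem~\ref{main} gives case 1.

Let $r<\bar s$. Then $\phi(r)=1+k$, and $v_a=g'(r)>1+k$. We have $f(k+1)=0$ and $f'(v)=\hat s(v-k)-r$. This derivative is nondecreasing, negative for $v<v_a+k$, and positive for $v>v_a+k$. So $f$ has exactly one root $v_b>k+1$. It is negative on $(k+1,v_b)$ and positive beyond $v_b$. Moreover $v_b>v_a+k$, and hence
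\begin{equation}\label{jump}
\hat s(v_b-k)>r .
\end{equation}
For $v>v_a$ we have $s_L=r$, $p_L=v-k-1$ and $\pi_E-\pi_L=f(v)$. The remaining cases follow from Theorem~\ref{main}. \qed

\subsection{Proof of Theorem~\ref{supply}}\label{Asupply}

A superscript $+$ marks quantities for $N+1$ units. Clearly $H^+>H$ and $S^+>S$ on $(0,\infty)$.

\emph{A crossing property.} For $0<\gamma<1$ put $\Delta_\gamma(x)=H^+(x)-H(\gamma x)$. By \eqref{Hder}, $\Delta_\gamma'(x)$ has the sign of
\[
N\gamma^N-xe^{-(1-\gamma)x}.
\]
This expression first falls and then rises, and it is positive for small and for large $x$. Since $\Delta_\gamma$ vanishes at $0$ and at infinity, its derivative has the sign pattern $+,-,+$. So $\Delta_\gamma$ has exactly one positive zero, and is positive before it and negative after it. Note also that
\begin{equation}\label{intD}
\int_0^x\Delta_\gamma(z)\,dz=S^+(x)-\frac{S(\gamma x)}{\gamma}.
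\end{equation}

\emph{The single-period price.} Fix $y>1$, and let $x<x^+$ solve $H(x)=H^+(x^+)=1/y$. Take $\gamma=x/x^+$. Then $x^+$ is the zero of $\Delta_\gamma$, so \eqref{intD} gives $S^+(x^+)/x^+>S(x)/x$. Since $\hat p(y)=y-x/S(x)$,
\begin{equation}\label{pup}
\hat p^+(y)>\hat p(y)\qquad\text{for all } y>1 .
\end{equation}

\emph{Part 1.} In terms of arrival rates,
\[
\pi_L=\max\{vS(x)-x:\ x\le(1+k)S(x)\},\qquad \pi_E=\max_{x\ge0}\{(v-k)S(x)-x\}.
\]
The larger of the two is attained at a positive $x$, and so it strictly increases when $S$ is replaced by $S^+$.

For the threshold, note that $(1+k)r$ is the positive solution of $S(x)/x=1/(1+k)$. Since $S(x)/x$ is decreasing, $r<r^+$. Take $\gamma=r/r^+$. The function \eqref{intD} starts at zero, rises and then falls, and it vanishes at $(1+k)r^+$. It is therefore negative beyond that point.

Let $y=v_b^+-k$, and let $x$ maximize $yS^+(x)-x$. By \eqref{jump} for $N+1$ units, $x>(1+k)r^+$. Therefore
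\[
\hat\pi(y)\ge yS(\gamma x)-\gamma x>\gamma\big(yS^+(x)-x\big)=\gamma(y-1)r^+=(y-1)r .
\]
Thus $f(v_b^+)>0$, and so $v_b^+>v_b$.

\emph{Part 2.} If $p_E^+$ is optimal, then $v\ge v_b^+>v_b$. The only optimal price for $N$ units is then $p_E$, and $p_E<p_E^+$ by \eqref{pup}.

Suppose that $p_L^+$ is optimal. Since $p_L=\max\{\hat p(v),v-k-1\}$, \eqref{pup} gives $p_L^+\ge p_L$, with equality only if both are $v-k-1$. If $p_E$ is optimal for $N$ units, then $p_E<p_L$ by Step 4 in the proof of Theorem~\ref{main}.

\emph{Part 3.} The early arrival rate solves $S(x)/x=1/(w-k)$, so it increases when $S$ is replaced by $S^+$. By \eqref{rec}, all arrivals are early if and only if $g'(s_1)\ge w$, that is, $s_1\ge\hat s(w)$. Since $\phi(s_1)=w-k$, this is equivalent to $\hat p(w)\ge k$. By \eqref{pup}, this inequality persists with $N+1$ units. \qed

\subsection{Proof of part 2 of Theorem~\ref{many}}\label{Amany}

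Here $g(s)=-\ln(1-s)$. Put $h_t=2^{T-t}-1$ for $0\le t\le T$. For a constant $A>0$ chosen below and small $\varepsilon>0$, let
\[
v=1+\varepsilon A,\qquad k_t=\varepsilon h_t .
\]
Prices above $v-1$ earn nothing, so write $p=\varepsilon(A-a)$ with $0\le a\le A$. Profit is continuous in $a$, so an optimal price exists.

\emph{A limiting recursion.} Write the equilibrium sales as $s_t=2\varepsilon\xi_t^\varepsilon(a)$. Since $g'(s)\ge1+s$, \eqref{rec} gives $\xi^\varepsilon_{t-1}+\xi^\varepsilon_t\le A$ in every active period. Hence $\xi_t^\varepsilon\le A$ for all $t$. Since $g'(s)=1+s+O(s^2)$, \eqref{rec} then gives
\[
\xi^\varepsilon_t=\max\{\xi^\varepsilon_{t-1},\ a-h_t-\xi^\varepsilon_{t-1}\}+O(\varepsilon),
\]
uniformly in $a$. The maximum is Lipschitz in $\xi^\varepsilon_{t-1}$. By induction on $t$, $\xi_t^\varepsilon$ converges uniformly on $[0,A]$ to the solution of
\[
\xi_0=0,\qquad \xi_t=\max\{\xi_{t-1},\ a-h_t-\xi_{t-1}\}.
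\]
Consequently, as $\varepsilon\downarrow0$,
\begin{equation}\label{limit}
\frac{\pi}{2\varepsilon^2}\to F(a):=(A-a)\,\xi_T(a)\ \text{ uniformly},\qquad \frac{\pi^0}{2\varepsilon^2}\to\frac{A^2}{4}.
\end{equation}

\emph{Bounds on sales.} Put $D_t=2\xi_t-a+h_t$. Then
\begin{equation}\label{fold}
D_0=2^T-1-a,\qquad D_t=\big|D_{t-1}-2^{T-t}\big|,
\end{equation}
and $\xi_t>\xi_{t-1}$ if and only if $D_{t-1}<2^{T-t}$. If $0\le a\le2^T-1$, induction gives $0\le D_t\le2^{T-t}$, and so $\xi_T\le(a+1)/2$. If $a>2^T-1$, then $\xi_1=a-h_1\ge a/2$, and so $\xi_T=\xi_1=a-h_1$.

\emph{A price with $T-1$ active periods.} Define $d_{T-2}=2$, and $d_{t-1}=2^{T-t}-d_t$ for $t=T-2,\dots,1$. By downward induction, $0<d_t\le2^{T-t-1}$ for $0\le t\le T-2$. Define $j$ by
\[
2j=2^T-d_0=2^{T-1}+d_1,\qquad\text{so that}\qquad 2^{T-2}<j\le\tfrac32\,2^{T-2}.
\]
Let $a^*=2j-1$. At $a=a^*$, \eqref{fold} gives $D_t=d_t$ for $t\le T-2$, followed by $D_{T-1}=0$ and $D_T=1$. Thus $\xi_T(a^*)=j$, and
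\begin{equation}\label{active}
\xi_t(a^*)>\xi_{t-1}(a^*)\qquad\text{for } t=1,\dots,T-2\ \text{ and for } t=T .
\end{equation}

\emph{Optimality.} Choose $A=4j-1$, so that $F(a^*)=2j^2$. For $a\le2^T-1$,
\[
F(a)\le\tfrac12(A-a)(a+1)=2j^2-\tfrac12(a-a^*)^2 .
\]
For $a>2^T-1$,
\[
F(a)\le\tfrac14(A-h_1)^2=(2j-2^{T-2})^2\le\tfrac{16}{9}j^2<2j^2 .
\]
So $a^*$ is the unique maximizer of the continuous function $F$. By \eqref{limit}, all optimal values of $a$ approach $a^*$ as $\varepsilon\downarrow0$. By \eqref{active} and uniform convergence, for small $\varepsilon$ every optimal price makes periods $1,\dots,T-2$ and $T$ active. Finally, since $4j>2^T$,
\[
\frac{\pi^*}{\pi^0}\ \to\ \frac{8j^2}{(4j-1)^2}\ <\ \frac{1}{2\,(1-2^{-T})^2}.
\]
Any sufficiently small $\varepsilon$ therefore gives the required instance. \qed

\section{Notation}

\begin{center}
\begin{tabular}{|l|p{11.5cm}|}
\hline
$N$, $T$ & Numbers of units and of periods\\ \hline
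$M$, $\lambda$ & Number of potential consumers, and its mean\\ \hline
$v$, $k_t$, $p$, $w$ & Value, penalty in period $t$, price, and $v-p$\\ \hline
$\lambda_t$, $u_t$ & Arrival rate and expected utility in period $t$\\ \hline
$s_t$, $\bar s$ & Expected sales up to period $t$, and their upper limit\\ \hline
$S$, $H$, $g$ & Expected sales as a function of arrivals, its derivative, and its inverse\\ \hline
$g[a,b]$, $\phi(s)$ & Slope of a chord of $g$, and arrivals per sale $g(s)/s$\\ \hline
$\hat s$, $\hat p$, $\hat\pi$ & Optimal sales, price and profit with a single period\\ \hline
$r$ & Largest sales with no early arrivals, when $T=2$\\ \hline
$v_a$, $v_b$ & Thresholds between the cases of Theorem~\ref{price}\\ \hline
$\pi^*$, $\pi^0$ & Maximum profit when opening in all periods, and in the last only\\ \hline
\end{tabular}
\end{center}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
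\setlength{\parskip}{3pt}

Anderson, S. P., and R. Renault (2003). Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory} 113, 253--264.

Dana, J. D., and N. C. Petruzzi (2001). The newsvendor model with endogenous demand. \emph{Management Science} 47, 1488--1497.

DeGraba, P. (1995). Buying frenzies and seller-induced excess demand. \emph{RAND Journal of Economics} 26, 331--342.

Edelson, N. M., and D. K. Hildebrand (1975). Congestion tolls for Poisson queuing processes. \emph{Econometrica} 43, 81--92.

Glazer, A., R. Hassin, and I. Nowik (2023). How advance sales can reduce profits: When to buy, when to sell, and what price to charge. \emph{Manufacturing \& Service Operations Management} 25, 1730--1747. arXiv:1912.02869.

Haviv, M., and L. Ravner (2021). A survey of queueing systems with strategic timing of arrivals. \emph{Queueing Systems} 99, 163--198.

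Hoggar, S. G. (1974). Chromatic polynomials and logarithmic concavity. \emph{Journal of Combinatorial Theory, Series B} 16, 248--254.

Keilson, J. (1972). A threshold for log-concavity for probability generating functions and associated moment inequalities. \emph{Annals of Mathematical Statistics} 43, 1702--1708.

Liu, Q., and G. J. van Ryzin (2008). Strategic capacity rationing to induce early purchases. \emph{Management Science} 54, 1115--1131.

McAfee, R. P., and J. McMillan (1987). Auctions with a stochastic number of bidders. \emph{Journal of Economic Theory} 43, 1--19.

Su, X., and F. Zhang (2009). On the value of commitment and availability guarantees when selling to strategic consumers. \emph{Management Science} 55, 713--726.

van Zwet, W. R. (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.

Xie, J., and S. M. Shugan (2001). Electronic tickets, smart cards, and online prepayments: When and how to advance sell. \emph{Marketing Science} 20, 219--243.

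\endgroup

\end{document}
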